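# Optimal structural risk for fractional polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares learning from $l$ examples with bounded outputs, using fractional polynomials with $n$ free exponents. Lei, Ding and Ding proposed selecting $n$ by a structural risk of Schwarz type, which charges order $(\log l)/l$ per term. We determine the smallest charge that is valid for all $n$ and all distributions. For inputs in $[a,b]\subset(0,\infty)$, exponents in $[-T,T]$ and $\Lambda=\max\{1,T\log(b/a)\}$, it is of order
$$\frac1l\log\bigl(e+\min\{\Lambda,\ \log(\Lambda l),\ l\}\bigr).$$
Thus no logarithm is needed for a fixed range of exponents, and an iterated logarithm suffices for polynomially growing ranges. If the inputs have a bounded density, an iterated logarithm suffices even for unrestricted exponents. Penalized least squares attains these bounds over uniformly bounded classes, and a randomized variant attains them with no constraint on the coefficients. On the classes of Lei, Ding and Ding, the new structural risk achieves the minimax rate $\log l/(l\log\log l)$ for all targets whose approximation error tends to zero.

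*Keywords:* Learning theory; Fractional polynomial; Model selection; Local entropy; Minimax rate

## 1. Introduction

A model fitted to noisy examples $(x_i,y_i)_{i=1}^l$ is judged by its error on new data. Richer hypothesis spaces reduce the approximation error but increase the estimation error. Structural risk minimization (SRM) trades one against the other by penalizing complexity, so its guarantees are only as good as the bound from which the penalty is derived.

Lei, Ding, and Ding (2014) studied SRM for fractional polynomial models (FPM),
$$f(x)=\sum_{j=1}^n c_jx^{t_j},\qquad c_j,t_j\in\mathbb R,$$
with exponents in a fixed interval and coefficients in a fixed $\ell_1$ ball. They computed the pseudo-dimension, obtained linear decay of the approximation error for a dense class of targets, and justified a penalty analogous to that of Schwarz (1978). Such a penalty has order $n\log l/l$. Balanced against an approximation error $1/n$, it gives the rate $\sqrt{\log l/l}$.

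General theory improves this penalty only slightly. For bounded classes of pseudo-dimension $O(n)$, Rakhlin, Sridharan, and Tsybakov (2017) obtained the excess risk $(n/l)\log(el/n)$ and showed that some classes require the logarithm; see also Baraud, Birgé, and Sart (2017). Logarithmic factors also occur for sums of complex exponentials on a regular grid (Ostrovskii, 2024). Iterated logarithms are known in a related setting, that of finite mixtures (Hartigan, 1985), whose local entropy was studied by Gassiat and van Handel (2014). We know of no earlier bound for FPM that improves on the pseudo-dimension bound uniformly in $n$ and in the input distribution.

In this paper we find the optimal order of the charge per term. Let the inputs lie in $[a,b]$, let the outputs be bounded, and let $|t_j|\le T\le\infty$. Put
$$\Lambda=\max\{1,T\log(b/a)\},\qquad K=\min\{\Lambda,\log(\Lambda l),l\}.\tag{1.1}$$
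Over uniformly bounded classes, SRM with a penalty of order $n\log(e+K)/l$ satisfies an oracle inequality for every distribution (Theorem 9). No estimator satisfies such an inequality for all these classes with a factor of smaller order than $\log(e+K)$ (Theorem 13). The orders of three classical criteria appear as special cases.

| Range of the exponents | Optimal linear penalty | Criterion of the same order |
|---|---|---|
| $\Lambda$ bounded | $n/l$ | Akaike (1974) |
| $(\log l)^c\le\Lambda\le\exp((\log l)^C)$ | $n\log\log l/l$ | Hannan and Quinn (1979) |
| $\Lambda\ge\exp(l^c)$ | $n\log l/l$ | Schwarz (1978) |

The setting of Lei et al. belongs to the first row. For inputs with a bounded density, the penalty of the second row suffices even when $T=\infty$, and it cannot be lowered in that generality. The uniform bound on the classes can be dropped if the predictor is allowed to be randomized and to lie outside the model (Theorem 11).

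The main step is a bound on the local entropy of FPM for an arbitrary set of inputs (Theorem 5). We divide the input range into short cells. A fractional polynomial that is small on the sample may be huge elsewhere, but it is controlled everywhere between the first and the last $O(n)$ occupied cells. There it is close to a piecewise polynomial with prescribed knots. On the remaining cells we approximate it with small *relative* error by factoring out its complex zeros. This reduces the sample to a much smaller weighted one, and only then do we use the pseudo-dimension.

Section 2 fixes the setting. Sections 3 and 4 bound the estimation and approximation errors. Section 5 analyzes the structural risk, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Statement of the problem

Let $l\ge3$ examples be drawn independently from a distribution $\rho$ on $[a,b]\times[-R,R]$, where $0<a<b$. Write $P$ for expectation under $\rho$ and $P_l$ for the sample average. The risk and the empirical risk are
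$$\mathcal E(f)=P(f(x)-y)^2,\qquad \mathcal E_{\mathbf z}(f)=P_l(f(x)-y)^2.$$
The target function is $f_\rho(x)=\mathbb E[y\mid x]$, and the excess risk is
$$\mathcal D(f)=\mathcal E(f)-\mathcal E(f_\rho)=P(f-f_\rho)^2.$$

For $0<T\le\infty$, let $\mathcal F_n$ consist of all fractional polynomials with at most $n$ terms, real exponents $|t_j|\le T$, and arbitrary real coefficients. The spaces of Lei et al. (2014) are
$$\mathcal H_n^0=\Bigl\{\sum_{j=1}^nc_jx^{t_j}:\ t_j\in[T_1,T_2],\ \sum_j|c_j|\le M\Bigr\},\tag{2.1}$$
with $T_1<T_2$ and $M>0$. They lie in $\mathcal F_n$ for $T=\max(|T_1|,|T_2|)$. They are bounded by $MB_0$, where $B_0=\max(a^{T_1},a^{T_2},b^{T_1},b^{T_2})$.

We often use the variable $u=\log(x/a)/\log(b/a)\in[0,1]$. In this variable an element of $\mathcal F_n$ is an exponential sum $\sum_jc_je^{t_ju}$ with $|t_j|\le\Lambda$, after renaming the parameters. Rolle's theorem gives the following fact.

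**(Z)** A nonzero real exponential sum with at most $n$ terms has at most $n-1$ real zeros.

**Definition.** A nonincreasing sequence $(\kappa_n)$ is *admissible* if one of the following conditions holds.

* **(A1)** $\kappa_n\ge\log(e+\min\{\Lambda,\log(\Lambda l),l/n\})$ for all $n$.
* **(A2)** $\kappa_n\ge\log(e+\log(Ql))$ for all $n$, where $Q\ge1$ is an integer such that two independent inputs satisfy $\Pr(0<|u-u'|\le1/Q)\le l^{-3}$.

Condition (A1) does not involve $\rho$, and it holds for $\kappa_n\equiv\log(e+K)$. Condition (A2) does not involve $T$. If $u$ has a density bounded by $l$, then (A2) holds with $Q=2l^4$ and $\kappa_n$ of order $\log\log l$.

The letters $c,C$ denote positive constants, absolute unless stated otherwise. We make the usual measurability conventions for suprema and approximate minimizers.

## 3. Estimation error

Fix points $u_1,\dots,u_l\in[0,1]$, with repetitions allowed, and put $\|f\|^2=\sum_if(u_i)^2$. Let
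$$U_n=\{f\in\mathcal F_n:\|f\|\le1\}.$$
The *local entropy* $\mathfrak h_n$ is the logarithm of the least number of sets of diameter at most $1/2$ that cover $U_n$. Throughout this section $\theta=1/100$.

### 3.1. Reduction to a small weighted sample

We use two published results.

* (Haussler, 1995.) For any probability measure and $0<\gamma\le1$, a $[0,1]$-valued class of pseudo-dimension at most $d$ has $L^1$ packing number at most $e(d+1)(2e/\gamma)^d$ at scale $\gamma$.
* (Batson, Spielman, & Srivastava, 2012, Theorem 3.1.) For a $D$-dimensional subspace $W\subset\mathbb R^l$ there are weights $w_i\ge0$, at most $4D$ of them nonzero, such that $\sum q_i^2\le\sum w_iq_i^2\le9\sum q_i^2$ for all $q\in W$.

**Lemma 1.** *Let $\|f\|_w^2=\sum_{i=1}^Nw_if(u_i)^2$, with arbitrary points and positive weights. For $0<\delta<1$, the set $\{f\in\mathcal F_n:\|f\|_w\le1\}$ is covered by $(2+N/n)^{C(\delta)n}$ sets of $\|\cdot\|_w$-diameter at most $\delta$.*

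*Proof.* For $N\le n$, use the volume bound in $\mathbb R^N$. Otherwise write $(\sqrt{w_i}f(u_i))_i=v'+v''$, where $v'$ is obtained by clipping each coordinate to $[-n^{-1/2},n^{-1/2}]$.

The vector $v''$ has norm at most one and at most $n$ nonzero coordinates. Such vectors are covered by $(eN/n)^n(12/\delta)^n$ sets of diameter $\delta/2$.

The vectors $v'$ form a class of pseudo-dimension at most $2n$. Indeed, if $2n+1$ points were shattered, the two alternating patterns would give $f,\tilde f\in\mathcal F_n$ whose difference alternates strictly in sign on these points. This contradicts (Z).

Apply Haussler's bound to $\phi=(1+\sqrt n\,v')/2$, with the uniform measure and $\gamma=\delta^2n/(32N)$. Since
$$|v'-\tilde v'|^2\le(4N/n)\|\phi-\tilde\phi\|_{L^1},$$
the vectors $v'$ are covered by $e(2n+1)(2e/\gamma)^{2n}$ sets of diameter $\delta/2$. Combining the two covers proves the lemma. ∎

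**Lemma 2.** *Let $W\subset\mathbb R^l$ be a subspace of dimension at most $D$ that contains the constant vectors. Let $U_n(W)$ be the set of $f\in U_n$ for which some $q\in W$ satisfies*
$$|f(u_i)-q_i|\le\theta\bigl(|f(u_i)|+l^{-1/2}\bigr),\qquad i=1,\dots,l.\tag{3.1}$$
*Then $U_n(W)$ is covered by $(2+D/n)^{Cn}$ sets of diameter at most $1/2$.*

*Proof.* Take the weights of Batson et al. for $W$. By (3.1), $\|f-q\|\le2\theta$, so $\|q\|_w\le3(1+2\theta)$. The constant vector $l^{-1/2}$ has weighted norm at most $3$. Moreover, (3.1) implies
$$|f(u_i)-q_i|\le\frac\theta{1-\theta}\bigl(|q_i|+l^{-1/2}\bigr).$$
Hence $\|f-q\|_w\le7\theta$ and $\|f\|_w\le4$. For two such pairs,
$$\|f-\tilde f\|\le4\theta+\|q-\tilde q\|_w\le18\theta+\|f-\tilde f\|_w.$$
It remains to cover the weighted ball of radius $4$ by sets of weighted diameter $1/4$. Lemma 1 does this with $N\le4D$. ∎

### 3.2. Local behavior of exponential sums

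For an integer $Q\ge1$, the *cells* are the intervals $[j/Q,(j+1)/Q)$ partitioning $[0,1]$, the last one being closed. The zero count in the next proof is the classical argument of Pólya and Szegő (1972, Part III).

**Lemma 3.** *Let $Q\ge\Lambda$ and $f\in\mathcal F_n$. On each cell $J$ there is a real polynomial $q_J$ of degree less than an integer $d_J\ge1$ such that $|f-q_J|\le\theta|f|$ on $J$. These integers satisfy $d_J\le Cn$ and, for any $m$ distinct cells,*
$$\sum_Jd_J\le C\bigl(m+n\log(em)\bigr).\tag{3.2}$$

*Proof.* Assume $f\ne0$, and let $t_-\le t_+$ be its extreme exponents.

*Step 1: counting zeros.* Choose $H\in[4n/\Lambda,5n/\Lambda]$ so that $f$ has no zero on the lines $\operatorname{Im}z=\pm H$. A continuous argument of $f$ has oscillation at most $\pi n$ on each line. Otherwise
$$\operatorname{Im}f(u+iH)=\sum_jc_j\sin(t_jH)e^{t_ju}$$
would have $n$ zeros without vanishing identically, contrary to (Z).

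As $\operatorname{Re}z\to\pm\infty$, an extreme term of $f$ dominates, and $f'/f\to t_\pm$ uniformly in the strip $|\operatorname{Im}z|\le H$. By the argument principle on long rectangles, the number of zeros in the strip is at most
$$n+H(t_+-t_-)/\pi\le5n.$$

*Step 2: factoring them out.* Let $p$ be the monic polynomial with these zeros, counted with multiplicity, and put $g=f/p$. Both functions are real on $\mathbb R$, and $g$ has no zero in the closed strip. Let $v$ be the imaginary part of the branch of $\log(\pm g)$ that is real on $\mathbb R$.

Since $g'/g\to t_\pm$, we have $v(u+is)\to t_\pm s$ uniformly for $|s|\le H$ as $u\to\pm\infty$. Thus $v$ is bounded and harmonic. The argument of each linear factor of $p$ varies by at most $\pi$ along a boundary line. On these lines, therefore,
$$|v|\le\Lambda H+\pi n+5\pi n\le24n.$$
The maximum principle extends this bound to the strip. The gradient estimate on discs of radius $H/2$ gives
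$$|g'/g|=|\nabla v|\le96n/H\le24\Lambda\qquad\text{for }|\operatorname{Im}z|\le2/\Lambda.\tag{3.3}$$

*Step 3: approximation.* Put $h=1/Q$, let $u_J$ be the center of $J$, and define
$$\beta_J=\sum_{p(w)=0}\min\{1,h/|w-u_J|\}.$$
Let $p_J$ be the factor of $p$ formed from the zeros with $|w-u_J|\le4h$. It is real and has degree at most $4\beta_J$.

By (3.3), the function $G=f/p_J$ satisfies $|G'/G|\le(24+2\beta_J)/h$ on the disc $|z-u_J|\le2h$. On that disc,
$$\bigl|\log|G(z)/G(u_J)|\bigr|\le s_J:=48+4\beta_J.$$
By Cauchy's estimates, the Taylor polynomial of $G$ of degree $d$ has error at most
$$e^{s_J}4^{-d}|G(u_J)|\le e^{2s_J}4^{-d}|G(u)|\qquad(u\in J).$$
Take $d=\lceil2s_J\rceil+4$ and multiply by $p_J$. This gives $q_J$ with $d_J\le C(1+\beta_J)$.

Finally, $\beta_J\le5n$. The centers are $h$-separated, so one zero contributes at most $C\log(em)$ to the sum of $\beta_J$ over $m$ cells. ∎

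The next estimates do not depend on the size of the exponents. They are in the spirit of Turán's (1953) inequality and of the pointwise Remez inequalities of Borwein and Erdélyi (2000). We prove the forms that we need.

**Lemma 4.** *Let $f$ be a real exponential sum with at most $n$ terms and arbitrary real exponents.*

*(a) If $|f|\le A$ on two closed subintervals of $[0,1]$ of length $1/Q$, then $|f|\le A(2nQ+1)^{n-1}$ between them.*

*(b) If $|f|\le A$ on $[u_0-r,u_0+r]$, then $|f(z)|\le e^{9n}A$ for complex $|z-u_0|\le r/2$.*

*Proof.* (a) Take a grid of step $1/(nQ)$ through the point in question, restricted to the convex hull of the two intervals. It has at most $N=nQ$ steps. The values of $f$ on it have the form $y_j=\sum_ia_i\lambda_i^j$ with $\lambda_i>0$, and the first $n$ and last $n$ values are bounded by $A$.

We show by induction on $n$ that every such sequence with at most $N$ steps is bounded by $A(2N+1)^{n-1}$. For $n=1$ the sequence is monotone. For $n>1$, put
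$$y_j'=\frac{y_{j+1}-\lambda_ny_j}{\max(1,\lambda_n)}.$$
This is a sum of $n-1$ geometric sequences, and its first and last $n-1$ entries are bounded by $2A$. If $\lambda_n\le1$, then $|y_{j+1}|\le|y_j|+|y_j'|$. If $\lambda_n>1$, then $|y_j|\le|y_{j+1}|+|y_j'|$. Summing from the appropriate end gives
$$|y_j|\le A+2AN(2N+1)^{n-2}\le A(2N+1)^{n-1}.$$

(b) We may assume there are $n$ distinct exponents. Put $\delta=r/(2n)$ and $\zeta=(z-u_0)/\delta$, so that $|\zeta|\le n$. Let $\lambda_i=e^{t_i\delta}$ and $s_i=\lambda_i/(1+\lambda_i)$. By Leibniz's rule,
$$\psi(s)=s^{2n+\zeta}(1-s)^{2n-\zeta}$$
satisfies $|\psi^{(k)}|\le(6n)^k$ on $(0,1)$ for $k<n$. Its Newton interpolant at $s_1,\dots,s_n$ is therefore
$$\sum_{k<n}\alpha_k\prod_{i\le k}(s-s_i),\qquad|\alpha_k|\le(6n)^k/k!.$$
Write $s-s_i=(1-s_i)s-s_i(1-s)$, and multiply the $k$th product by $(s+(1-s))^{4n-k}$. The interpolant takes the form $\sum_{j=0}^{4n}b_js^j(1-s)^{4n-j}$, with
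$$\sum_j|b_j|\le2^{4n}e^{6n}\le e^{9n}.$$
Evaluation at $s_i$ gives $\lambda_i^\zeta=\sum_jb_j\lambda_i^{j-2n}$ for every $i$. Hence $f(z)=\sum_jb_jf(u_0+(j-2n)\delta)$, which proves (b). ∎

### 3.3. Local entropy

**Theorem 5.** *For all points $u_1,\dots,u_l\in[0,1]$ and all $n\ge1$,*
$$\mathfrak h_n\le Cn\log\bigl(e+\min\{\Lambda,\log(\Lambda l),l/n\}\bigr).\tag{3.4}$$
*If distinct sample points are more than $1/Q$ apart for an integer $Q\ge1$, then, even for $T=\infty$,*
$$\mathfrak h_n\le Cn\log\bigl(e+\log(Ql)\bigr).\tag{3.5}$$

*Proof.* Lemma 1 gives $\mathfrak h_n\le Cn\log(e+l/n)$. In particular, we may assume $n\le l$.

If $\Lambda<\infty$, take $Q=\lceil\Lambda\rceil$, and let $W$ consist of the sample values of functions that are polynomials of degree less than $Cn$ on each cell. Lemma 3 gives $U_n=U_n(W)$, so Lemma 2 gives $\mathfrak h_n\le Cn\log(e+\Lambda)$.

It now suffices to prove (3.5) under either of two assumptions: $Q\ge\Lambda$, or each cell contains at most one distinct sample point.

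Put $h=1/Q$. Call a cell *occupied* if it contains a sample point. The first $2n+2$ and the last $2n+2$ occupied cells are *outer*. Sample points in the other cells are *inner*. Let $f\in U_n$.

*Step 1: inner points.* Suppose there are inner points. We count sublevel intervals, as Friedland and Yomdin (2013) do in their discrete Turán–Nazarov inequality. We have $|f(u_i)|\le1$ for all $i$. An occupied cell on which $|f|$ exceeds $2$ therefore contains a solution of $f=\pm2$. By (Z) there are at most $2n$ solutions. Thus $|f|\le2$ on the whole of one of the first $2n+1$ occupied cells, and on one of the last $2n+1$.

Let $\alpha$ be the right endpoint of the $(2n+1)$th occupied cell. Let $\beta$ be the left endpoint of the $(2n+1)$th occupied cell from the right. These numbers do not depend on $f$, and all inner points lie in $[\alpha+h,\beta-h]$. By Lemma 4(a),
$$|f|\le A:=2(2nQ+1)^n\qquad\text{on }[\alpha,\beta].$$

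Put $r_*=(\beta-\alpha)/2$. Let $r$ range over $r_*$ and the numbers $h(3/2)^j\le r_*$, $j\ge0$. The intervals $[u_0-r/4,u_0+r/4]$ with $u_0=\alpha+r$ or $u_0=\beta-r$ cover $[\alpha+h,\beta-h]$. There are at most $C\log(2Q)$ of them, and each satisfies $[u_0-r,u_0+r]\subset[\alpha,\beta]$.

By Lemma 4(b), the Taylor polynomial of degree $d$ at $u_0$ approximates $f$ on such an interval to within $e^{9n}A2^{-d}$. This is at most $\theta l^{-1/2}$ for some $d\le Cn\log(Ql)$. Assign each inner point to one interval containing it. Then (3.1) holds at the inner points, with $q$ in a space of dimension at most $Cn\log^2(Ql)$ that does not depend on $f$.

*Step 2: outer cells.* There are at most $4n+4$ outer cells. If $Q\ge\Lambda$, Lemma 3 gives (3.1) on them with $\sum_Jd_J\le CnL$, where $L=\lceil\log(en)\rceil$. Under the other assumption, the same holds with $d_J=1$.

The degrees depend on $f$, so we round them. The positive integers $k_J=\lceil d_J/L\rceil$ satisfy $\sum_Jk_J\le Cn$. There are at most $2^{Cn}$ such tuples. For each tuple, the functions that are polynomials of degree less than $k_JL$ on each outer cell form a space of dimension at most $CnL$.

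*Step 3: conclusion.* We have shown that $U_n$ is the union of at most $2^{Cn}$ sets $U_n(W)$, where each $W$ contains the constants and has dimension at most $Cn\log^2(Ql)$. Lemma 2 yields
$$\mathfrak h_n\le Cn+Cn\log\bigl(2+C\log^2(Ql)\bigr),$$
which implies (3.5). ∎

Consequently there is an absolute constant $C_0$ with the following property. If $(\kappa_n)$ is admissible, then a sample of $l$ or $l+1$ independent inputs satisfies
$$\mathfrak h_n\le C_0n\kappa_n\quad\text{for all }n\tag{3.6}$$
with probability at least $1-1/l$. Under (A1) this holds for every sample. Under (A2) it follows from a union bound over at most $l^2$ pairs.

### 3.4. Bounds on the estimation error

The passage from local entropy to risk uses standard chaining and the offset symmetrization of Liang, Rakhlin, and Sridharan (2015).

**Lemma 6.** *Fix a sample satisfying (3.6) for an admissible sequence, sets $\mathcal H_n\subset\mathcal F_n$, and $g\in\mathcal F_k$. Let $(X_f)$ be a process on $\{g\}\cup\bigcup_n\mathcal H_n$ with $X_g=0$ and*
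$$\mathbb Ee^{\lambda(X_f-X_{\tilde f})}\le e^{\lambda^2\sigma^2\|f-\tilde f\|^2/2}\qquad(\lambda\in\mathbb R).$$
*There is an absolute constant $C_1$ such that, for all $\eta>0$,*
$$\mathbb E\sup_{n,\ f\in\mathcal H_n}\Bigl[X_f-\eta\|f-g\|^2-\frac{C_1\sigma^2n\kappa_n}\eta\Bigr]_+\le\frac{C_1\sigma^2k\kappa_k}\eta.$$

*Proof.* Fix $n$ and put $m=n+k$. A ball of radius $r$ about $f_0$ in $\mathcal F_m$ lies in $f_0+rU_{2m}$. It is therefore covered by $e^d$ subsets of diameter at most $r/2$, where
$$d:=1+2C_0(n\kappa_n+k\kappa_k)\ge\mathfrak h_{2m}.$$
By iteration, it is covered by $e^{jd}$ sets of diameter $2^{-j}r$. Its entropy integral is thus at most $Cr\sqrt d$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives
$$\sup_{f\in\mathcal H_n,\ \|f-g\|\le r}X_f\le C\sigma r(\sqrt d+s)$$
with probability at least $1-2e^{-s^2}$.

For $t\ge0$ and $j\ge0$, apply this with
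$$r_j=2^jC'\sigma\sqrt{d+n+t}/\eta,\qquad s_j^2=t+n+j+2.$$
If $C'$ is large, the resulting bound is at most $\eta r_j^2/4$. Thus, outside an event of probability $e^{-t-n}$, the quantity $X_f-\eta\|f-g\|^2$ is nonpositive on each shell $r_{j-1}<\|f-g\|\le r_j$, and it is at most $\eta r_0^2/4$ on the central ball. Take a union bound over $n$ and integrate in $t$. ∎

**Theorem 7.** *Let $(\kappa_n)$ be admissible. Suppose that $g\in\mathcal F_k$ and all members of $\mathcal H_n\subset\mathcal F_n$ are bounded in absolute value by $B\ge R$. Put $L_f=(f(x)-y)^2-(g(x)-y)^2$. For $0<\eta\le1$, and for $P^*$ equal to either $P$ or $P_l$,*
$$\mathbb E\sup_{n,\ f\in\mathcal H_n}\Bigl\{(P-P_l)L_f-2\eta P^*(f-g)^2-\frac{128C_1B^2n\kappa_n}{\eta l}\Bigr\}\le\frac{CB^2k\kappa_k}{\eta l}.$$

*Proof.* Put $\tilde L_f=L_f-\eta(f-g)^2$ if $P^*=P$, and $\tilde L_f=L_f+\eta(f-g)^2$ if $P^*=P_l$. In both cases the first two terms in braces equal
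$$(P-P_l)\tilde L_f-\eta(P+P_l)(f-g)^2.$$
By Jensen's inequality, we may replace $P$ by the average over an independent sample. The quadratic term is invariant under exchanging corresponding examples of the two samples. With independent random signs $\xi_i$, the expectation is therefore at most
$$\frac2l\,\mathbb E\sup_{n,\ f\in\mathcal H_n}\Bigl\{\sum_i\xi_i\tilde L_f(x_i,y_i)-\eta\|f-g\|^2-\frac{64C_1B^2n\kappa_n}\eta\Bigr\}.$$
We have $|\tilde L_f-\tilde L_{\tilde f}|\le8B|f-\tilde f|$. On samples satisfying (3.6), Lemma 6 applies conditionally with $\sigma=8B$. The other samples have probability at most $1/l$, and on them the supremum is at most $8B^2l$. ∎

## 4. Approximation error

For the spaces (2.1), the relevant targets are
$$\mathcal G=\Bigl\{x\mapsto\int_{[T_1,T_2]}x^t\,d\nu(t):\ \nu\text{ a signed measure of total variation at most }M\Bigr\}.$$
Indeed, suppose that $\inf_{f\in\mathcal H_n^0}\mathcal D(f)\to0$. By weak-* compactness of the measures and bounded convergence, $f_\rho$ agrees almost surely with an element of $\mathcal G$. In particular, $\mathcal G$ covers every target with linearly decaying approximation error.

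The decay is in fact factorial. The proof uses moment matching, a device familiar from mixture models (Ghosal & van der Vaart, 2001).

**Proposition 8.** *Let $B_1=\max(|\log a|,|\log b|)$. For $f\in\mathcal G$ and $n\ge2$ there is $f_n\in\mathcal H_n^0$ with*
$$\sup_{[a,b]}|f-f_n|\le2MB_0\frac{(B_1(T_2-T_1))^{n-1}}{(n-1)!}.$$

*Proof.* The vector $(\int t^j\,d\nu)_{j=0}^{n-2}$ belongs to the convex hull of the compact set
$$\{\pm M(1,t,\dots,t^{n-2}):t\in[T_1,T_2]\}\subset\mathbb R^{n-1}.$$
By Carathéodory's theorem, some measure $\nu_n$ with at most $n$ atoms and total variation at most $M$ has the same moments. Let $f_n=\int x^t\,d\nu_n$. Expand $x^t$ in $t$ about $T_1$ to degree $n-2$. The polynomial part integrates to zero against $\nu-\nu_n$, and $|\partial_t^{n-1}x^t|\le B_0B_1^{n-1}$ bounds the remainder. ∎

## 5. Structural risk

We can now prove the main upper bound. Its second part concerns the *star estimator* of Audibert (2007). This estimator first minimizes $\mathcal E_{\mathbf z}$ over a class, and then minimizes it again over all segments joining the first minimizer to a member of the class.

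**Theorem 9.** *Let $(\kappa_n)$ be admissible. Let $\mathcal H_n\subset\mathcal F_n$ be nonempty classes bounded in absolute value by $B\ge R$.*

*(i) There is an absolute constant $A$ with the following property. Let $0<\varepsilon\le1$, and let $(\hat n,\hat f)$ minimize*
$$\mathcal E_{\mathbf z}(f)+\frac{AB^2n\kappa_n}{\varepsilon l},\qquad n\ge1,\ f\in\mathcal H_n,\tag{5.1}$$
*to within $B^2/l$. Then*
$$\mathbb E\,\mathcal D(\hat f)\le\inf_{n\ge1}\Bigl\{(1+\varepsilon)\inf_{f\in\mathcal H_n}\mathcal D(f)+\frac{CB^2n\kappa_n}{\varepsilon l}\Bigr\}.$$

*(ii) For fixed $n$, if $\mathcal H_n$ is compact in the uniform norm, its star estimator $\hat f_n^\star$ satisfies*
$$\mathbb E\,\mathcal E(\hat f_n^\star)\le\inf_{f\in\mathcal H_n}\mathcal E(f)+\frac{CB^2n\kappa_n}l.$$

*Proof.* (i) Take $\eta=\varepsilon/12$ and $A=12\cdot128C_1$. The penalty $\operatorname{pen}(n)$ in (5.1) is then the one in Theorem 7. Fix $g\in\mathcal H_k$, and let $Z$ be the supremum in that theorem with $P^*=P$. By the definition of $\hat f$,
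$$P_lL_{\hat f}\le\operatorname{pen}(k)-\operatorname{pen}(\hat n)+B^2/l.$$
Therefore
$$\mathcal D(\hat f)-\mathcal D(g)\le Z+2\eta P(\hat f-g)^2+\operatorname{pen}(k)+B^2/l.$$
Since $P(\hat f-g)^2\le2\mathcal D(\hat f)+2\mathcal D(g)$, Theorem 7 gives
$$(1-4\eta)\,\mathbb E\,\mathcal D(\hat f)\le(1+4\eta)\mathcal D(g)+\frac{CB^2k\kappa_k}{\varepsilon l}.$$
Finally, $1-4\eta\ge2/3$ and $(1+4\eta)/(1-4\eta)\le1+\varepsilon$.

(ii) Lemma 1 of Liang et al. (2015) states that, for every $g\in\mathcal H_n$,
$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(\hat f_n^\star)\ge\tfrac1{18}P_l(\hat f_n^\star-g)^2.$$
Hence
$$\mathcal E(\hat f_n^\star)-\mathcal E(g)\le(P-P_l)L_{\hat f_n^\star}-\tfrac1{18}P_l(\hat f_n^\star-g)^2.$$
The estimator lies in $\mathcal F_{2n}$ and is bounded by $B$. Apply Theorem 7 to the classes $\{f\in\mathcal F_m:|f|\le B\}$, with $P^*=P_l$ and $\eta=1/36$. ∎

**Corollary 10.** *For the spaces (2.1), take $B=\max(MB_0,R)$, $\varepsilon=1$ and $\kappa_n\equiv\log(e+\Lambda)$, so that the penalty is a constant multiple of $n/l$. For every $\rho$ with $f_\rho\in\mathcal G$,*
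$$\mathbb E\,\mathcal D(\hat f)\le C\frac{\log l}{l\log\log l},$$
*where $C$ depends only on $a,b,T_1,T_2,M,R$.*

*Proof.* Take $n=\lceil\log l/\log\log l\rceil$ in Theorem 9(i). Then $(n-1)!=l^{1-o(1)}$, and Proposition 8 bounds the approximation error by $l^{-2+o(1)}$. ∎

This rate is familiar from the estimation of very smooth analytic functions; see Zhu (2021) and the work of Ibragimov discussed there. The corollary shows that SRM over FPM attains it under every input distribution.

We next remove the bound $B$. We add the test point to the sample with the label zero, an idea taken from the linear forecaster of Vovk (2001) and Azoury and Warmuth (2001).

**Theorem 11.** *Let $(\kappa_n)$ be admissible and $0<\varepsilon\le1$. There is a randomized predictor $f^\sharp$, not necessarily a fractional polynomial, such that*
$$\mathbb E\,\mathcal D(f^\sharp)\le\inf_{n\ge1}\Bigl\{(1+\varepsilon)\inf_{f\in\mathcal F_n}\mathcal D(f)+\frac{CR^2n\kappa_n}{\varepsilon^3l}\Bigr\}.$$

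*Proof.* Put $\eta=\varepsilon/12$ and $\sigma=2R/\eta$. Given pairs $(x_i,w_i)_{i=1}^{l+1}$, let $\tilde f$ minimize
$$\sum_{i=1}^{l+1}(f(x_i)-w_i)^2+C_1\sigma^2n\kappa_n/\eta,\qquad n\ge1,\ f\in\mathcal F_n,$$
to within $R^2$, by a rule that ignores the order of the pairs. Draw independent Bernoulli variables $\xi_i$ of mean $\eta$, and put $w_i=\xi_iy_i/\eta$ for $i\le l$. Define $f^\sharp(x)$ as the value $\tilde f(x)$ obtained with $(x_{l+1},w_{l+1})=(x,0)$.

For the analysis, generate the last pair in the same way as the others. By exchangeability, and by restricting to the event $\xi_{l+1}=0$,
$$\frac{\mathbb E\|\tilde f-f_\rho\|^2}{l+1}=\mathbb E\bigl(\tilde f(x_{l+1})-f_\rho(x_{l+1})\bigr)^2\ge(1-\eta)\,\mathbb E\,\mathcal D(f^\sharp).\tag{5.2}$$

Given the inputs, the variables $e_i=w_i-f_\rho(x_i)$ are independent and centered, and each ranges over an interval of length $\sigma$. Fix $g\in\mathcal F_k$. By Hoeffding's lemma, $X_f=2\sum_ie_i(f-g)(x_i)$ satisfies the increment condition of Lemma 6. Let $Z$ be the supremum in that lemma, with $\mathcal H_n=\mathcal F_n$. Even when (3.6) fails, we have
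$$Z\le\sum_ie_i^2/\eta\le(l+1)\sigma^2/\eta.$$
Hence $\mathbb EZ\le C\sigma^2k\kappa_k/\eta$. The definition of $\tilde f$ gives
$$\|\tilde f-f_\rho\|^2\le\|g-f_\rho\|^2+\eta\|\tilde f-g\|^2+Z+C_1\sigma^2k\kappa_k/\eta+R^2.$$
Use $\|\tilde f-g\|^2\le2\|\tilde f-f_\rho\|^2+2\|g-f_\rho\|^2$, take expectations, and apply (5.2). The factor in front of $\mathcal D(g)$ is $(1+2\eta)/((1-2\eta)(1-\eta))\le1+\varepsilon$. ∎

## 6. Lower bounds

Define the minimax risk
$$\mathcal V_n=\inf_{\hat f}\sup_\rho\mathbb E\,\mathcal D(\hat f).$$
The infimum is over all estimators, possibly randomized. The supremum is over distributions whose target lies in $\mathcal F_n$ and is bounded by $R$ on $[a,b]$.

In all constructions below, $y\in\{-R,R\}$. The distribution is then determined by the input law and the target. We use Fano's and Assouad's lemmas in their standard forms (Tsybakov, 2009, Chapter 2).

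**Lemma 12.** *Let $N_0\le N\le l^{1/4}$, where $N_0$ is a large absolute constant. Suppose that $\phi_1,\dots,\phi_N\in\mathcal F_2$ are bounded by $l^{1/4}$ on $[0,1]$, and that their Gram matrix under an input law $\mu$ has eigenvalues in $[1/2,3/2]$. Then, for integers $1\le s\le\sqrt N$,*
$$\mathcal V_{2s}\ge cR^2s\log N/l,$$
*even if the input law is known to be $\mu$.*

*Proof.* For $s\le N/4$, Lemma 4.10 of Massart (2007) gives a family $\mathcal S$ of $s$-element subsets of $\{1,\dots,N\}$ whose symmetric differences have size at least $s/2$, with
$$\log|\mathcal S|\ge0.2\,s\log(N/s)\ge0.1\,s\log N.$$
Put $\gamma^2=\log N/(100l)$ and $f_S=R\gamma\sum_{k\in S}\phi_k$. These functions belong to $\mathcal F_{2s}$ and are bounded by $R$. Their squared distances in $L^2(\mu)$ are at least $R^2\gamma^2s/4$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the sample law under $f_S$ has divergence at most
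$$lR^{-2}\int f_S^2\,d\mu\le0.015\,s\log N$$
from the sample law under the zero target. Fano's lemma gives the result. ∎

**Theorem 13.** *Let $K$ be given by (1.1).*

*(i) For $2\le n\le l$,*
$$\mathcal V_n\ge\frac{cR^2}l\Bigl(n+\min\{n,K^{1/10}\}\log(e+K)\Bigr).$$

*(ii) Suppose $T=\infty$, $l$ is sufficiently large, and $2\le n\le(\log l)^{1/3}$. Then $\mathcal V_n\ge cR^2n\log\log l/l$, even if $u$ is known to be uniform on $[0,1]$.*

*(iii) For $l$ sufficiently large in terms of $a,b,T_1,T_2,M,R$, the minimax risk over all $\rho$ with $f_\rho\in\mathcal G$ is at least $cR^2\log l/(l\log\log l)$.*

*Proof.* We begin with an observation used in (i) and (iii). Suppose that $N\le l$ and that $h_k(x_j)=\delta_{jk}$ at $N$ points. Take the uniform law on these points and the targets
$$f_\omega=R\gamma\sum_{k=1}^N\omega_kh_k,\qquad\omega\in\{-1,1\}^N,\quad\gamma=\tfrac14\sqrt{N/l}.\tag{6.1}$$
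Changing one sign changes the sample law by a Kullback–Leibler divergence of at most $(l/N)\,4\gamma^2/(1-\gamma^2)\le4/15$. By Assouad's lemma, the minimax risk over this family is at least $cR^2N/l$.

(i) Take $N=\lfloor n/2\rfloor$ and $\tau=\min(T,1)/n$. Let $h_k$ be the Hermite–Fejér basis polynomials in the variable $x^\tau$, at the $N$ Chebyshev nodes of $[a^\tau,b^\tau]$. They have degree at most $2N-1$, are nonnegative on this interval, and sum to one. Thus $f_\omega\in\mathcal F_n$ and $|f_\omega|\le R/4$, so $\mathcal V_n\ge cR^2n/l$.

This proves (i) when $K$ is below any fixed constant. For large $K$ we have $\Lambda=T\log(b/a)$, and we construct a system for Lemma 12 with $N\ge cK^{1/4}$. Taking $s=\lfloor\min\{n,K^{1/10}\}/2\rfloor$ then completes the proof.

*Case $\Lambda\le l$.* Here $K\le\min(\Lambda,2\log l)$. Let $N=\lfloor c\sqrt K\rfloor$ with $c$ small. For $1\le j,k\le N$ put
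$$u_j=j/N,\qquad\mu_j=10^{-2j^2}/Z,\qquad\phi_k(u)=\sqrt Z\,10^{2kNu-k^2},$$
where $Z<1$ normalizes the masses $\mu_j$. The exponents are at most $5N^2\le\Lambda$, and $|\phi_k|\le10^{N^2}\le l^{1/4}$. The matrix
$$\sqrt{\mu_j}\,\phi_k(u_j)=10^{-(j-k)^2}$$
is within $2/9$ of the identity in operator norm, by its row and column sums. Hence the Gram matrix has eigenvalues in $[1/2,3/2]$.

*Case $\Lambda>l$.* Here $K\le\min(2\log\Lambda,l)$. Let $N=\lfloor cK^{1/4}\rfloor$, and take the uniform law on the points $u_j=10^{-2j}$, $1\le j\le N$. Put
$$\phi_k(u)=\sqrt N\bigl(e^{-10^{2k-1}u}-e^{-10^{2k+1}u}\bigr).$$
The exponents have absolute value at most $10^{2N+1}\le\Lambda$, and $|\phi_k|\le\sqrt N\le l^{1/4}$. We have $N^{-1/2}\phi_k(u_j)=a_{k-j}$, where
$$a_d=e^{-10^{2d-1}}-e^{-10^{2d+1}}\ge0,\qquad\sum_{d\in\mathbb Z}a_d=1,\qquad a_0>0.9.$$
This matrix is within $0.2$ of the identity, so Lemma 12 again applies.

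(ii) Let $N=\lfloor c\log l\rfloor$, $t_k=100^k$ and $\phi_k(u)=\sqrt{2t_k}\,e^{-t_ku}$. For small $c$, these functions are bounded by $l^{1/4}$. Under the uniform law, their Gram matrix has diagonal entries in $[1-e^{-200},1]$ and off-diagonal entries in $[0,2\cdot10^{-|j-k|}]$. The off-diagonal row sums are at most $4/9$. Apply Lemma 12 with $s=\lfloor n/2\rfloor$.

(iii) Let $N=\lfloor\log l/(5\log\log l)\rfloor$, $x_k=a(b/a)^{k/N}$ and $\tau=(T_2-T_1)/N$. In (6.1) use
$$h_k(x)=\Bigl(\frac x{x_k}\Bigr)^{T_1}\prod_{j\ne k}\frac{x^\tau-x_j^\tau}{x_k^\tau-x_j^\tau}.$$
All exponents lie in $[T_1,T_2]$. With constants depending on $a,b,T_1,T_2$, we have $x_j^\tau\le C$ and $|x_k^\tau-x_j^\tau|\ge c/N^2$ for $j\neq k$. The coefficients of $f_\omega$ therefore have absolute sum at most
$$R\gamma N(CN^2)^N\le R\,l^{-1/10+o(1)}.$$
For large $l$ this is at most $M$, so $f_\omega\in\mathcal G$. The observation at the start of the proof gives the claim. ∎

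To see that the charge per term is optimal, take $\mathcal H_n=\{f\in\mathcal F_n:|f|\le R\}$. Suppose that an estimator satisfies an oracle inequality with remainder $\kappa R^2n/l$ for all $n$ and all $\rho$, with any leading constant. Theorem 13(i) with $n=2$ forces $\kappa\ge c\log(e+K)$. Theorem 9 attains $\kappa\le C\log(e+K)$.

## 7. Conclusions

For bounded outputs, the optimal distribution-free linear penalty for FPM has order $n\log(e+K)/l$, for every sample size and every range $[-T,T]$ of exponents. The Schwarz order is needed only when $\Lambda$ is exponential in a power of $l$. For a fixed range, the minimax risk of bounded $n$-term models has order $n/l$ for all $2\le n\le l$. On the spaces of Lei et al. (2014), SRM attains the minimax rate $\log l/(l\log\log l)$ over $\mathcal G$.

Two questions remain. First, when $\Lambda$ grows, our bounds determine $\mathcal V_n$ for $2\le n\le K^{1/10}$, but for larger $n$ they may differ by a factor of up to $\log(e+K)$. A penalty that is concave in $n$ may do better there. Second, our results concern approximate global minimizers and unoptimized constants. Efficient computation and practical calibration of the penalty are not addressed here.
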